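# How Many Hierarchies Can One Process Have? Limits of Identifiability for Modular Representations under Full-Rank Temporal Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

Modular representations arrange the latent state of a time series into $d$ layers of width $m$, with delayed influence running from fundamental layers to specific ones. Sun et al. (2026) identify this hierarchy under sufficient variability and complete cross-layer dependence. We determine what remains without sufficient variability, assuming a smooth positive transition density and a global full-rank condition on the dependence between consecutive states. Under these assumptions, the observationally equivalent hierarchies correspond exactly to flags of subalgebras of a $dm$-dimensional algebra. With scalar layers, there is either a continuum of hierarchies or at most $d!\,(d+1)!/2^d$, and a Dirichlet Markov chain attains this number. For fixed $d\ge2$, the largest finite number is $\exp(\Theta(m^2))$. As the width grows, every nonempty real projective algebraic set occurs as a set of hierarchies, and deciding uniqueness is coNP-hard. The examples can be taken stationary, with complete cross-layer dependence.

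## 1 Introduction

A continual learner that reuses a module needs the data to determine what that module is. The MoRe framework of Sun et al. [1] obtains this from temporal structure. Latent layers are independent given the past, and each layer is driven only by itself and by more fundamental layers. The ordered layers are then identifiable under two conditions: sufficient variability, and a delayed effect from every latent to every latent in a later layer.

Sufficient variability is demanding. It asks for $dm(m+3)/2$ linearly independent functions, and it fails for every model with additive Gaussian noise of fixed covariance. The step of the proof that uses it also ignores the direction of the delayed effects. One may therefore hope that one-way influence could replace it, provided the present depends on all directions of the past.

We determine how far this hope is justified. One-way influence reduces the ambiguity from a space of nonlinear maps to a finite-dimensional algebraic set. That set can nevertheless be very large and arbitrarily complicated.

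All our results assume a smooth positive transition density and the full-rank condition A0 of Section 2. We make three contributions.

(1) We describe all observationally equivalent hierarchies, with no genericity or parametric assumption. This gives a necessary and sufficient condition for identifiability (Theorem 1).

(2) We find the largest finite number of hierarchies. It is exactly $d!\,(d+1)!/2^d$ for $m=1$ (Theorem 2), and $\exp(\Theta(m^2))$ for fixed $d\ge2$ (Theorem 4).

(3) We realize every nonempty real projective algebraic set as a set of hierarchies with complete cross-layer dependence (Theorem 3). Unless P = NP, no polynomial-time test is both necessary and sufficient for identifiability.

## 2 Problem Setting

**Data Generating Process.** Let $n=dm$. We observe $X_t=g(Z_t)$, where $g$ is injective and $Z_t$ is a Markov chain on $\mathbb R^n$ with transition density $p(z'\mid z)$. A prime marks the present state. We write $\ell=\log p$, and $\nabla'$ for the gradient in the present state. The single-lag modular model of [1] is

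$$p(z'\mid z)=\prod_{a=1}^d p_a\big(z'^a\mid z^1,\dots,z^a\big),\qquad z^a\in\mathbb R^m. \tag{1}$$

Dependence within a layer is unrestricted. By successive conditional quantiles, each $p_a$ can be generated by acyclic structural equations with independent noises, as [1] requires.

**Hierarchies.** As in [1], the latents of an observationally equivalent model are related to $Z_t$ by a $C^3$ diffeomorphism. A *hierarchy* is thus a $C^3$ diffeomorphism $h:\mathbb R^n\to(\mathbb R^m)^d$ such that the transition density of $h(Z_t)$ has the form (1). We identify two hierarchies if they differ by a diffeomorphism within each layer, and write $\mathcal H$ for the set of classes.

The set $\mathcal H$ does not depend on the coordinates in which the chain is first written. Any hierarchy $h$ could be the true model, with mixing function $g\circ h^{-1}$. Identifiability means $|\mathcal H|=1$.

Sun et al. prove $|\mathcal H|=1$ under smoothness, positivity and the following two conditions, whose labels we keep. Their hierarchical mask is built into (1).

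- **A2 (Sufficient Variability).** Take the first derivatives and the within-layer second derivatives of $\ell$ in $z'$. For each $z'$, their gradients in $z$ are linearly independent functions of $z$.
- **A5 (Complete Cross-layer Dependencies).** Each latent depends on the previous value of each latent in every earlier layer, given the other previous values.

**Example 1 (Three Competing Species).** Let $P_t$ be the population shares of three species, with $P_t\sim\mathrm{Dirichlet}(\mathbf 1+P_{t-1})$. The share of any one species is a Markov chain by itself. Given the past, it is independent of the ratio of the other two shares, and it has a delayed effect on that ratio. Each species can therefore serve as the fundamental layer. A process with two scalar latents has three hierarchies, all satisfying A5.

**Full-Rank Temporal Dependence.** We work under the following conditions.

- **A1 (Smooth and Positive Density).** The density $p$ is positive and $C^\infty$.
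- **A0 (Full-Rank Temporal Dependence).** There are states $o,o'$ such that:
  - (i) the score $\sigma(z')=\nabla_z\ell(z'\mid o)$ is a diffeomorphism of $\mathbb R^n$, and the density of $\sigma(Z_t)$ given $Z_{t-1}=o$ tends to zero at infinity;
  - (ii) the mixed Hessian $\nabla_z\nabla'\ell(o'\mid z)$ is invertible for every $z$.

Condition A0 is invariant under smooth changes of coordinates. By Hadamard's global inverse theorem, it holds if the mixed Hessian has a bounded inverse and $p(\cdot\mid o)$ vanishes at infinity. It also holds for $Z_t=f(Z_{t-1})+\epsilon_t$ whenever $Df$ is everywhere invertible and the noise density is smooth and strongly log-concave. This includes Gaussian noise.

**From the Process to an Algebra.** Call coordinates $s$ *score coordinates* if $\sigma$ is an invertible affine function of $s$. Express the transition density in such coordinates, and put

$$\ell_0=\ell(\cdot\mid o),\qquad r(s)=\nabla'\ell(o'\mid s),\qquad \widetilde\nabla\phi=(Dr)^{-\top}\nabla\phi .$$

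By A0, $\ell_0\to-\infty$ at infinity and $r$ is a local coordinate system at every point. The operator $\widetilde\nabla$ is the gradient with respect to $r$.

For all states $u,s$, define two linear and two symmetric bilinear operations on $\mathbb R^n$:

$$
\begin{aligned}
L^1_{u,s}\xi&=\widetilde\nabla\big[\xi\cdot\nabla'\ell(u\mid\cdot)\big](s), &
M^1_s(\xi,\zeta)&=\widetilde\nabla\big[\partial_\xi\partial_\zeta\ell_0\big](s),\\
L^2_{u,s}\xi&=\widetilde\nabla\big[\xi\cdot\nabla'\ell(\cdot\mid u)\big](s), &
M^2_s(\xi,\zeta)&=\widetilde\nabla\big[\zeta\cdot\partial_\xi r+\xi\cdot\partial_\zeta r\big](s).
\end{aligned}\tag{2}
$$

Here $\partial_\xi$ is the directional derivative in score coordinates. A *subalgebra* is a linear subspace closed under all these operations. The operations span finite-dimensional spaces, so finitely many of them suffice.

## 3 Theoretical Guarantees

We first characterize $\mathcal H$, and then determine how large and how complicated it can be. Full proofs are in Appendix A.

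**Theorem 1 (Characterization of All Hierarchies).** *Assume A0 and A1. Send a hierarchy $(z^1,\dots,z^d)$ to the subspaces $E_a=\ker D_s(z^{a+1},\dots,z^d)$. These do not depend on $s$, and the assignment is a bijection from $\mathcal H$ onto the flags of subalgebras*

$$0=E_0\subset E_1\subset\dots\subset E_d=\mathbb R^n,\qquad \dim E_a=am .$$

*Consequently $\mathcal H$ is a compact real algebraic set with at most $5^{n^2}$ connected components. It is finite or has the cardinality of the continuum. The hierarchy is identifiable exactly when there is one such flag.*

**Proof Sketch.** Changing only the specific layers of the past changes only the specific factors of (1). This makes the specific layers linear in $s$ and the fundamental layers linear in $r$, up to reparametrization. For the converse, the obstruction to splitting the process along a subalgebra $E$ satisfies a homogeneous linear differential equation along each translate of $E$. It vanishes where the Hessian of $\ell_0$ on $E$ is negative definite, and every translate contains such a point.

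For example, take $Z_t=f(Z_{t-1})+\epsilon_t$ with standard Gaussian noise and $Df$ invertible. Then $s=z$ and $r=f+\text{const}$, and the subalgebras are the common invariant subspaces of the matrices $Df(z)^\top$. If $f$ is linear with distinct real eigenvalues, there are $(dm)!/(m!)^d$ hierarchies, given by the block Schur decompositions. Other processes can have many more.

**Theorem 2 (Sharp Bound for Scalar Layers).** *Let $m=1$ and assume A0 and A1.*

*(a) If $\mathcal H$ is finite, then*
$$|\mathcal H|\le \frac{d!\,(d+1)!}{2^d}.$$

*(b) For every $d$, equality holds for a stationary model satisfying A0, A1 and A5.*

*(c) If a hierarchy is not unique, then there is another one that differs from it only in two adjacent layers.*

For $d=2,3,4,5$ the maxima are $3,18,180,2700$. Part (c) reduces identifiability for scalar layers to $d-1$ pairwise questions.

**Proof Sketch.** We build a flag from the top down. In a $k$-dimensional member, the candidates for the next member are invariant hyperplanes of one quadratic vector field. When they are finitely many, there are at most $\binom{k+1}{2}$. For the Dirichlet chain on $d+1$ species, subalgebras correspond to partitions of the species. Each step merges two of $k+1$ blocks, so the bound is attained at every step.

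Wider layers behave very differently.

**Theorem 3 (Universality and Hardness).** *Fix $d\ge2$.*

*(a) Let $\mathcal V\subseteq\mathbb{RP}^{m-1}$ be a nonempty common zero set of quadratic forms. There is a stationary model with $d$ layers of width $m$, satisfying A0 and A1, for which $\mathcal H\cong\mathcal V$. Each of its hierarchies has within-layer coordinates satisfying A5. As $m$ varies, every nonempty real projective algebraic set occurs up to isomorphism.*

*(b) Given integer quadratic forms specifying such a model, and one of its hierarchies, it is coNP-hard to decide whether $|\mathcal H|=1$.*

**Proof Sketch.** One scalar variable modulates the noise covariance of a block of other variables. A direction in that block can be placed upstream of the scalar exactly when its noise variance is unaffected. This is a system of quadratic equations, which we may choose freely.

**Theorem 4 (Growth with the Width).** *Let $H(d,m)$ be the largest finite value of $|\mathcal H|$ under A0 and A1. For $d\ge2$,*

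$$\exp\!\big(m^2/64-O(m\log m)\big)\le H(d,m)\le 5^{d^2m^2}\qquad(m\to\infty).$$

*The lower bound holds for stationary models satisfying A5. In particular, $H(d,m)=\exp(\Theta(m^2))$ for fixed $d\ge2$.*

**Proof Sketch.** The upper bound is part of Theorem 1. For the lower bound, we make the hierarchies correspond to the complex $\kappa$-dimensional subspaces of $\mathbb C^{3\kappa+2}$ on which four general quadratic forms vanish, with $\kappa\approx m/4$. A formula of Debarre and Manivel counts these subspaces, and Jensen's inequality bounds the count from below.

For fixed $d$ and large $m$, this count exceeds the $(dm)!$ relabelings of the latents. Even a finite ambiguity therefore cannot always be resolved by matching coordinates.

## 4 Constructions

### 4.1 The Dirichlet Chain

Let $P_t=(P_{t,0},\dots,P_{t,d})$ lie in the open simplex, with

$$P_t\mid P_{t-1}\sim\mathrm{Dirichlet}(\mathbf 1+P_{t-1}). \tag{3}$$

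For $1\le a\le d$, put $V_a=P_a/(1-P_1-\dots-P_{a-1})$ and $z^a=\operatorname{logit}V_a$. By the stick-breaking property of the Dirichlet law [11], the $V'_a$ are independent given the past, and

$$V'_a\sim\mathrm{Beta}\Big(1+V_a\prod_{j<a}(1-V_j),\ \ d-a+1+\prod_{j\le a}(1-V_j)\Big).$$

This is a hierarchy with scalar layers, and it satisfies A5.

### 4.2 A Process with Prescribed Quadratic Constraints

Let $d\ge2$ and $1\le k\le m$. Put $N=m+k-1$ and $\nu=(d-1)m-k$, so that $n=\nu+N+1$. The inputs are symmetric $N\times N$ matrices $Q_1,\dots,Q_K$ and an invertible $N\times N$ matrix $R$ with $\|R\|\le\frac12$.

Write the state as $z=(q,v,c)\in\mathbb R^\nu\times\mathbb R^N\times\mathbb R$, and let $w=(q,v)$. Write $j\prec i$ if $j<i$ and the two indices are not both in the $v$-block. Define

$$f_i(z)=(\Lambda z)_i+\sum_{j\prec i}\sin(i z_j),\qquad \Lambda=\operatorname{diag}\big(\tfrac12I_\nu,\ R,\ \tfrac12\big).$$

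Split $f(z)=(\alpha(w),\mu(z))$, where $\mu$ is the last coordinate.

Fix a smooth function $\beta:\mathbb R\to[0,1]$ supported in $(-\frac12,\frac12)$ with $\beta(0)=1$. Choose $\varepsilon>0$ with $\varepsilon\|Q_j\|\le\frac12$ for all $j$, and set

$$\Sigma(c)=I_{n-1}+\varepsilon\sum_{j=1}^K\beta(c-j)\,(0_\nu\oplus Q_j).$$

The transition is

$$c'\sim\mathcal N\big(\mu(z),1\big),\qquad w'\mid c'\sim\mathcal N\big(\alpha(w),\Sigma(c')\big). \tag{4}$$

Below, $\mathbb R^i$ denotes the span of the first $i$ coordinate vectors.

**Proposition 1 (Realization).** *The chain (4) has a stationary law and satisfies A0 and A1. Its hierarchies correspond to the flags*

$$E_a=\mathbb R^{am}\quad(a\le d-2),\qquad E_{d-1}=\mathbb R^\nu\oplus W,$$

*where $W$ ranges over the $k$-dimensional $R^\top$-invariant subspaces of the $v$-block on which all the forms $Q_j$ vanish. Each hierarchy has within-layer coordinates satisfying A5.*

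## 5 Related Work

The closest work is [1]. Its variability condition descends from nonlinear ICA and temporal causal representation learning [2–4]. Recent work treats hierarchical dynamics with noisy observations [5], instantaneous and lagged relations under nonstationarity [6], and structural roles of latents [7]. These papers give sufficient conditions for identification. We know of no earlier description or count of all hierarchies for model (1).

Our two-layer factorizations are Markov versions of statistical cuts [8]. The coordinates $s$ and $r$ play a role similar to the dual coordinates in the affine foliations of exponential families [9]. The shear in Lemma 2 resembles the statistics that Bar-Lev characterized in that setting [10]. We do not assume an exponential family. The independence properties of the Dirichlet law are classical [11], and Gyotoku [12] studies planar independence-preserving maps through web geometry.

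The bound $\binom{k+1}{2}$ on invariant hyperplanes of a homogeneous quadratic vector field goes back to Llibre and Medrado [13]. We give a direct proof of the version we need. Theorem 3 is inspired by Reineke's realization of projective varieties as quiver Grassmannians [14], and it uses the same Veronese reduction. Theorem 4 relies on Debarre and Manivel [15] and on Milnor [17].

## 6 Conclusion

Under A0 and A1, the hierarchies of a process are exactly its flags of subalgebras. This gives an exact replacement for sufficient variability and shows the limits of any such replacement. Complete one-way dependence can leave $d!\,(d+1)!/2^d$ scalar hierarchies, $\exp(\Theta(m^2))$ wide ones, or any prescribed real projective algebraic set. In these cases, two exact fits to the same distribution can return different modules, so a learner that reuses modules needs a further criterion to choose among them.

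## References

[1] J. Sun, B. Sun, Rasmy M. H., X. Song, K. Zhang. MoRe: Modular representations for continual representation learning on sequential data. arXiv:2605.14364, 2026.

[2] A. Hyvärinen, H. Sasaki, R. E. Turner. Nonlinear ICA using auxiliary variables and generalized contrastive learning. AISTATS, 2019.

[3] W. Yao, G. Chen, K. Zhang. Temporally disentangled representation learning. NeurIPS, 2022.

[4] Z. Li et al. On the identification of temporal causal representation with instantaneous dependence. ICLR, 2025.

[5] Z. Li et al. Towards identifiability of hierarchical temporal causal representation learning. arXiv:2510.18310, 2025.

[6] T. Yamada, H. Morioka, Y. Kawahara. Causal representation learning with instantaneous and lagged relations via nonstationarity. arXiv:2610.03452, 2026.

[7] X. Li, K. Zhang, Y. Zheng. Where latents belong and how they flow: Joint identification of structural roles. arXiv:2610.23074, 2026.

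[8] O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory.* Wiley, 1978.

[9] O. Barndorff-Nielsen, P. Blæsild. Exponential models with affine dual foliations. Ann. Statist. 11, 1983.

[10] S. K. Bar-Lev. A characterization of certain statistics in exponential models whose distributions depend on a sub-vector of parameters only. Ann. Statist. 11, 1983.

[11] R. J. Connor, J. E. Mosimann. Concepts of independence for proportions with a generalization of the Dirichlet distribution. JASA 64, 1969.

[12] Y. Gyotoku. The independence-preserving property and planar web geometry. arXiv:2607.20646, 2026.

[13] J. Llibre, J. C. Medrado. On the invariant hyperplanes for $d$-dimensional polynomial vector fields. J. Phys. A 40, 2007.

[14] M. Reineke. Every projective variety is a quiver Grassmannian. arXiv:1204.5730, 2012.

[15] O. Debarre, L. Manivel. Sur la variété des espaces linéaires contenus dans une intersection complète. Math. Ann. 312, 1998.

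[16] S. Hashimoto, B. Kadets. 38406501359372282063949 & all that: Monodromy of Fano problems. arXiv:2002.04580, 2020.

[17] J. Milnor. On the Betti numbers of real varieties. Proc. Amer. Math. Soc. 15, 1964.

## Appendix A. Definitions and Proofs

### A.1 Definitions

We work in score coordinates, so $\nabla_s\ell(s'\mid o)=Bs'+\text{const}$ with $B$ invertible.

A *cut* is a $C^3$ diffeomorphism $(x,y):\mathbb R^n\to\mathbb R^k\times\mathbb R^{n-k}$ in whose coordinates the transition density is $p_1(x'\mid x)\,p_2(y'\mid x,y)$.

For a subspace $E$, let $\mathcal F_E$ be the set of smooth functions $\phi$ with $\widetilde\nabla\phi\in E$ everywhere. Equivalently, $d\phi$ lies in $\{d(\xi\cdot r):\xi\in E\}$ at every point. Thus $E$ is a subalgebra exactly when the four bracketed functions in (2) belong to $\mathcal F_E$ for all $\xi,\zeta\in E$ and all $u$.

Write $\widetilde\partial_j=\partial/\partial r_j$. These are globally defined, commuting vector fields. Hence $\mathcal F_E$ is closed under each $\widetilde\partial_j$.

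### A.2 Proof of Theorem 1

**Lemma 1.** *For any cut $(x,y)$, the space $\ker Dy$ is a constant subalgebra $E$. At every point,*

$$\operatorname{span}\{dx_1,\dots,dx_k\}=\{d(\xi\cdot r):\xi\in E\}. \tag{5}$$

*Proof.* By the change-of-variables formula,

$$\ell(s'\mid s)=\log p_1(x'\mid x)+\log p_2(y'\mid x,y)+\log|\det D(x,y)(s')|. \tag{6}$$

Call a function *additive* if it is a function of $x$ plus a function of $y$. This means $\phi(x,y)=\phi(x,0)+\phi(0,y)-\phi(0,0)$. Additivity therefore passes to pointwise limits, and the summands are as smooth as $\phi$.

**Step 1: The fibers of $y$ are parallel.** Let $u$ move through $o$ within a fiber of $x$. By (6), $\ell(\cdot\mid u)-\ell(\cdot\mid o)$ is a function of $y$. Differentiating in $u$ shows that $\eta\cdot Bs$ is a function of $y$ for every $\eta\in\ker Dx(o)$.

These linear forms span a space of dimension $n-k$. Their common kernel $E$ contains $\ker Dy$ at every point, and equals it by dimension.

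**Step 2: The log density is additive.** For every $u$, the difference $\ell(\cdot\mid u)-\ell(\cdot\mid o)$ is additive. Differentiating at $u=o$ gives $s=a(x)+b(y)$. By Step 1, $Da(x)$ maps $\mathbb R^k$ isomorphically onto $E$. So for $\xi\in E$,

$$\partial_\xi=\big(Da(x)^{-1}\xi\big)\cdot\nabla_x ,$$

and $\partial_\xi$ sends additive functions to functions of $x$.

The matrix $[Da(x),Db(y)]$ is block triangular with respect to $E\oplus E^\perp$. The Jacobian term in (6) is therefore additive, and so is each $\ell(\cdot\mid u)$.

**Step 3: Closure.** Let $\xi\in E$. Since $y(u+t\xi)=y(u)$, equation (6) shows that $\ell(u+t\xi\mid\cdot)-\ell(u\mid\cdot)$ is a function of $x$. Hence so is $\xi\cdot\nabla'\ell(u\mid\cdot)$.

Taking $u=o'$ shows that $\xi\cdot r$ is a function of $x$. Since $Dr$ is invertible, (5) follows by dimension. By Step 2, the other three bracketed functions in (2) are also functions of $x$. By (5), all four lie in $\mathcal F_E$. ∎

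**Lemma 2.** *Let $E$ be a subalgebra, and write $s=(s_E,y)\in E\oplus E^\perp$. There is a smooth map $\psi:E^\perp\to E$ such that, with $x=s_E-\psi(y)$, the set $\mathcal F_E$ consists of the smooth functions of $x$. In the coordinates $(x,y)$, the gradient $\nabla_{x'}\ell$ depends only on $(x',x)$.*

*Proof.* After an orthogonal change of coordinates, $E=\mathbb R^k$. In this proof, Latin indices are at most $k$ and Greek indices exceed $k$. Thus $\phi\in\mathcal F_E$ means $\widetilde\partial_\alpha\phi=0$ for all $\alpha$. Put

$$J_{ij}=\partial_i r_j,\qquad T_{\alpha ij}=\widetilde\partial_\alpha J_{ij}.$$

The chain rule gives $\partial_h=\sum_lJ_{hl}\widetilde\partial_l+\sum_\beta(\partial_hr_\beta)\widetilde\partial_\beta$. Consequently

$$\partial_h\phi=\sum_lJ_{hl}\,\widetilde\partial_l\phi\qquad(\phi\in\mathcal F_E), \tag{7}$$

$$[\widetilde\partial_\alpha,\partial_h]=\sum_lT_{\alpha hl}\,\widetilde\partial_l+\sum_\beta(\widetilde\partial_\alpha\partial_hr_\beta)\,\widetilde\partial_\beta . \tag{8}$$

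We first show that $T=0$.

**Step 1: A linear equation for $T$.** Closure under $M^2$ gives $S_{ij}:=\frac12(J_{ij}+J_{ji})\in\mathcal F_E$. Symmetry of second derivatives gives the identity, familiar from linear elasticity,

$$\partial_hJ_{ij}=\partial_hS_{ij}+\partial_iS_{hj}-\partial_jS_{hi}.$$

By (7), the right side is a linear combination of entries of $J$ with coefficients in $\mathcal F_E$. Hence $\widetilde\partial_\alpha\partial_hJ_{ij}$ is a linear combination of entries of $T$ with smooth coefficients. By (8), so is

$$\partial_hT_{\alpha ij}=\widetilde\partial_\alpha\partial_hJ_{ij}-\sum_lT_{\alpha hl}\,\widetilde\partial_lJ_{ij}-\sum_\beta(\widetilde\partial_\alpha\partial_hr_\beta)\,T_{\beta ij}.$$

So $T$ satisfies a homogeneous linear ordinary differential equation along every line parallel to $E$. If $T$ vanishes at one point of a translate of $E$, it vanishes on the whole translate.

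**Step 2: A zero on each translate.** Fix $y$. Since $\ell_0\to-\infty$, there is $\rho>0$ with $\ell_0(e,y)\le\ell_0(0,y)-2$ whenever $|e|=\rho$. The function $\ell_0(e,y)+|e|^2/\rho^2$ then has an interior maximum on the ball $|e|\le\rho$. At that point, the matrix $H_{ij}=\partial_i\partial_j\ell_0$ is negative definite.

Closure under $L^2$ and $M^1$ puts $\partial_j\ell_0$ and $H_{ij}$ in $\mathcal F_E$. By (7), $H=JG$ everywhere, where $G_{lj}=\widetilde\partial_l\partial_j\ell_0\in\mathcal F_E$. Applying $\widetilde\partial_\alpha$ gives $0=T_\alpha G$.

At the chosen point $H$ is invertible, so $J$ and $G$ are invertible and $T=0$. By Step 1, $T=0$ everywhere.

**Step 3: The shear.** Consider the involutive distribution

$$F=\operatorname{span}\{\widetilde\partial_\alpha\}=\bigcap_j\ker dr_j .$$

By (8), $[\widetilde\partial_\alpha,\partial_h]\in F$. Hence translations by $E$ preserve $F$.

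We have $F\cap E=0$ wherever $J$ is invertible. This holds at one point of each translate, so $F\cap E=0$ everywhere. Thus $F$ is spanned by fields of the form $\partial_\alpha+\sum_i\Gamma_{i\alpha}(y)\partial_i$.

The brackets of these fields lie in $F\cap E=0$, so $\partial_\beta\Gamma_{i\alpha}=\partial_\alpha\Gamma_{i\beta}$. By the Poincaré lemma, $\Gamma=D\psi$ on $E^\perp$. The map $x=s_E-\psi(y)$ has connected fibers and satisfies $\ker Dx=F$. So $\mathcal F_E$ consists of the smooth functions of $x$.

**Step 4: Conclusion.** The coordinates $(x,y)$ have unit Jacobian, and $\partial/\partial x_i=\partial_i$. Closure under $L^1$ says that $\nabla_{x'}\ell$ does not depend on $y$. Closure under $L^2$ says that it does not depend on $y'$. ∎

*Proof of Theorem 1.*

**Step 1: The map is well defined and injective.** For a hierarchy, each pair $(z^{\le a},z^{>a})$ is a cut. By Lemma 1, the $E_a$ form a flag of subalgebras, and within-layer maps leave it unchanged.

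The span of $dz^a$ is the intersection of the spans of $dz^{\le a}$ and $dz^{\ge a}$. Hence

$$\operatorname{span}dz^a=\{d(\xi\cdot r):\xi\in E_a\}\cap\operatorname{Ann}(E_{a-1}). \tag{9}$$

If two hierarchies have the same flag, the map between them therefore has block diagonal Jacobian on $(\mathbb R^m)^d$. It is a product of within-layer diffeomorphisms.

**Step 2: The map is surjective.** Given a flag of subalgebras, split $s=(s^1,\dots,s^d)$ into orthogonal blocks adapted to it. Lemma 2 gives $x_a=s^{\le a}-\psi_a(s^{>a})$ for $a<d$. Put $x_d=s$, and let $z^a$ be the $a$-th block of $x_a$.

The map $s\mapsto z$ is block triangular with identity diagonal blocks. It is a diffeomorphism with unit Jacobian, and $z^{>a}$ is an invertible function of $s^{>a}$.

For $b\le a$, the entries of $z^b$ lie in $\mathcal F_{E_b}\subseteq\mathcal F_{E_a}$. So the change from $(x_a,s^{>a})$ to $(z^{\le a},z^{>a})$ acts separately on the two blocks. By Lemma 2, $\nabla_{z'^a}\ell$ depends only on $(z'^{\le a},z^{\le a})$. By symmetry of mixed derivatives, it depends only on $(z'^a,z^{\le a})$. Integration gives

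$$\ell(z'\mid z)=\ell(0\mid z)+\sum_a\phi_a(z'^a,z^{\le a}).$$

Each $e^{\phi_a}$ is integrable in $z'^a$ by Tonelli's theorem. Normalizing these factors gives (1), and this hierarchy has the given flag.

**Step 3: The equations.** Let $\Pi_a$ be the orthogonal projector onto $E_a$. Closure means $(I-\Pi_a)L\Pi_a=0$ and $(I-\Pi_a)M(\Pi_a\cdot,\Pi_a\cdot)=0$ for all operations in (2). So $\mathcal H$ is an algebraic subset of the compact flag manifold.

In terms of an adapted orthonormal basis $b_1,\dots,b_n$, the equations read

$$b_l\cdot Lb_i=0,\qquad b_l\cdot M(b_i,b_j)=0\qquad(i,j\le am<l).$$

Together with orthonormality, they have degree at most $3$ in $n^2$ variables. Milnor [17] shows that a subset of $\mathbb R^D$ defined by equations of degree at most $e$ has at most $e(2e-1)^{D-1}$ connected components. Since $\mathcal H$ is a continuous image of such a set, it has at most $3\cdot5^{n^2-1}$ components. A component with more than one point has the cardinality of the continuum. ∎

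### A.3 Proof of Theorem 2

The following lemma is the form of the invariant-hyperplane bound [13] that we need.

**Lemma 3.** *Let $\delta:E\to E$ be a homogeneous quadratic map, with $\dim E=k$. Suppose nonzero linear forms $\eta_1,\dots,\eta_K$ satisfy $\eta_i(\delta(\xi))=\eta_i(\xi)\,a_i(\xi)$, where the linear forms $a_i$ are pairwise distinct. Then $K\le\binom{k+1}{2}$.*

*Proof.* Let $\mathcal R=\{c\in\mathbb R^K:\sum_ic_i\eta_i=0\}$, so that $\dim\mathcal R\ge K-k$. For $c\in\mathcal R$, put

$$\omega_c(\xi,\zeta)=\sum_ic_i\,\eta_i(\xi)\,a_i(\zeta).$$

This form is alternating, because $\omega_c(\xi,\xi)=\sum_ic_i\eta_i(\delta(\xi))=0$. It suffices to show that the kernel $\mathcal R_0$ of $c\mapsto\omega_c$ is zero, since then $K-k\le\binom k2$.

Let $c\in\mathcal R_0$ and $\theta\in E$. The vector $c^\theta=(c_ia_i(\theta))_i$ lies in $\mathcal R$, because $\omega_c(\cdot,\theta)=0$. The trilinear form

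$$\omega_{c^\theta}(\xi,\zeta)=\sum_ic_i\,\eta_i(\xi)\,a_i(\zeta)\,a_i(\theta)$$

is thus antisymmetric in $(\xi,\zeta)$ and symmetric in $(\zeta,\theta)$. Applying the two transpositions alternately, three times each, shows that it equals its negative. Hence $c^\theta\in\mathcal R_0$.

Choose $\theta$ with the numbers $a_i(\theta)$ distinct. Then $\mathcal R_0$ is invariant under a diagonal matrix with distinct entries, so it is spanned by coordinate vectors. No coordinate vector lies in $\mathcal R$, because each $\eta_i$ is nonzero. So $\mathcal R_0=0$. ∎

*Proof of (a).* By Theorem 1, we count complete flags of subalgebras. Let $E$ be the $k$-dimensional member of one such flag.

**Step 1: Every hyperplane subalgebra extends.** Let $G$ be a subalgebra of codimension one in $E$. Intersections of subalgebras are subalgebras. Intersecting the flag with $G$ and deleting repetitions therefore gives a complete flag of subalgebras in $G$. Continue it with $E$ and the members above $E$. This is an element of $\mathcal H$ containing $G$.

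Since $\mathcal H$ is finite, there are finitely many such $G$, say $\ker\eta_1,\dots,\ker\eta_K$.

**Step 2: Reduction to one quadratic map.** Let $\mathcal Q$ be the span of the maps $\xi\mapsto M(\xi,\xi)$ and $\xi\mapsto\lambda(\xi)L\xi$ on $E$. Here $L,M$ range over (2), and $\lambda$ ranges over all linear forms. By polarization, a subspace of $E$ is a subalgebra exactly when every $\delta\in\mathcal Q$ maps it into itself.

For $\delta\in\mathcal Q$, the quadratic form $\eta_i\circ\delta$ vanishes on $\ker\eta_i$. So it equals $\eta_i\,a_i^\delta$ for a linear form $a_i^\delta$, which depends linearly on $\delta$.

Suppose $i\ne j$ and $a_i^\delta=a_j^\delta$ for all $\delta$. Then $\ker(\eta_i+t\eta_j)$ is a subalgebra for every $t$, contradicting Step 1. A real vector space is not a finite union of proper subspaces, so some $\delta$ makes the $a_i^\delta$ pairwise distinct. Lemma 3 gives $K\le\binom{k+1}2$.

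**Step 3: Counting.** Choosing the members of a flag from the top down gives

$$|\mathcal H|\le\prod_{k=1}^d\binom{k+1}{2}=\frac{d!\,(d+1)!}{2^d}.\qquad∎$$

*Proof of (b).* For the chain (3), put $s_i=\log(P_i/P_0)$ and $\Phi(s)=\log(1+\sum_ie^{s_i})$. Write $P=(P_1,\dots,P_d)=\nabla\Phi(s)$. In these coordinates,

$$\ell(s'\mid s)=(\mathbf 1+P)\cdot s'-(d+2)\Phi(s')+(\text{a smooth function of }s).$$

The mixed Hessian is $\nabla^2\Phi(s)$, which is positive definite and independent of $s'$. The density is proportional to $\prod_{i=0}^d(P_i')^{1+P_i}$, which vanishes at infinity. So A0 and A1 hold, and $s$ is a system of score coordinates.

The density is also bounded below by a constant times $\prod_{i=0}^d(P'_i)^2$. Doeblin's condition therefore gives a stationary law. Section 4.1 gives a hierarchy satisfying A5.

Here $r=P+\text{const}$, so $L^1=I$ and $L^2=-(d+2)I$. Let $\xi\circ\zeta$ denote the coordinatewise product. Then

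$$\partial_\xi\partial_\zeta\Phi=P\cdot(\xi\circ\zeta)-(P\cdot\xi)(P\cdot\zeta).$$

Both $M^1$ and $M^2$ are nonzero multiples of its gradient in $P$, which is

$$\xi\circ\zeta-(P\cdot\xi)\,\zeta-(P\cdot\zeta)\,\xi .$$

So the subalgebras are the subspaces of $\mathbb R^d$ closed under coordinatewise products.

Set $\xi_0=0$ and adjoin the constant vectors. This identifies these subspaces with the unital subalgebras of $\mathbb R^{d+1}$. Those correspond to the partitions of $\{0,\dots,d\}$, each consisting of the vectors constant on the blocks.

Complete flags therefore correspond to the ways of merging $d+1$ singletons into one block, two blocks at a time. There are $\prod_{k=1}^d\binom{k+1}2$ of them. ∎

*Proof of (c).* Let $(E_a)$ and $(\widehat E_a)$ be distinct flags of subalgebras. Take the largest $k$ with $\widehat E_{k-1}\ne E_{k-1}$. Then $G=\widehat E_{k-1}$ is a hyperplane in $E_k$.

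Let $j\le k-1$ be the least index with $E_j\not\subseteq G$. The subalgebra $G\cap E_{j+1}$ has dimension $j$, contains $E_{j-1}$, and differs from $E_j$. Replacing $E_j$ by it gives a new flag. By (9), only layers $j$ and $j+1$ change. ∎

### A.4 Proof of Proposition 1

**Step 1: Regularity.** We have $\frac12I\preceq\Sigma\preceq\frac32I$, so A1 holds. Also $\mathbb E[\,|Z_t|\mid Z_{t-1}=z]\le\frac12|z|+C$ for a constant $C$. The chain is Feller, so the Krylov–Bogolyubov argument gives a stationary law.

The matrix $Df$ is block triangular with invertible diagonal blocks, and $f(0)=0$. Take $o=o'=0$. The score is $Df(0)^\top(\Sigma(c')^{-1}w',c')$. Hence

$$s=(\omega,c),\qquad \omega=\Sigma(c)^{-1}w,$$

is a global system of score coordinates. In these coordinates, up to a constant,

$$\ell(s'\mid s)=-\tfrac12\omega'^\top\Sigma(c')\omega'+\alpha\cdot\omega'-\tfrac12\alpha^\top\Sigma(c')^{-1}\alpha+\tfrac12\log\det\Sigma(c')-\tfrac12(c'-\mu)^2. \tag{10}$$

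Thus $\ell_0\to-\infty$. Since $\Sigma=I$ near $c=0$, we get $r=f(z)$. So A0 holds.

**Step 2: The candidate subspaces.** Where $|c|<\frac12$, we have $s=z$ and $\ell_0=-|s|^2/2+\text{const}$. There, $L^2_{o,s}=-Df(z)^{-\top}$. Since $Df$ does not depend on $c$, a subalgebra $E$ is invariant under every matrix

$$Df(z)^\top=\Lambda^\top+\sum_{j\prec i}i\cos(iz_j)\,e_je_i^\top .$$

The functions $1$ and $\cos(iz_j)$ are linearly independent. So this invariance is equivalent to invariance under $\Lambda^\top$ and under each $e_je_i^\top$ with $j\prec i$.

For $E\ne0$, let $i$ be the largest coordinate that does not vanish on $E$. Then $E$ contains $e_j$ for all $j\prec i$. If $i\le\nu$ or $i=n$, it follows that $E=\mathbb R^i$. Otherwise $E=\mathbb R^\nu\oplus W$, with $W$ an $R^\top$-invariant subspace of the $v$-block. Conversely, all these subspaces are invariant under every $Df(z)^\top$.

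**Step 3: Which candidates are subalgebras.** Let $E\ne\mathbb R^n$ be a candidate, with orthogonal projector $\Pi_E$. Since $r=f(z)$ and $Df(z)^\top E=E$, the set $\mathcal F_E$ consists of the smooth functions of $\Pi_Ew$.

For $\xi,\zeta\in E$, equation (10) gives

$$\xi\cdot\nabla'\ell=\xi\cdot\alpha(w)-\xi\cdot w',\qquad \partial_\xi\partial_\zeta\ell_0=-\xi^\top\Sigma(c)\zeta .$$

The first identity gives closure under $L^1$ and $L^2$. By the second, closure under $M^1$ holds exactly when $\xi^\top\Sigma(c)\zeta$ is constant in $c$. This is automatic for $E\subseteq\mathbb R^\nu$. For $E=\mathbb R^\nu\oplus W$, it means that every $Q_j$ vanishes on $W$.

When this holds, $\partial_\xi(\Pi_Ew)=\Pi_E\Sigma(c)\xi=\xi$. So $\partial_\xi$ preserves $\mathcal F_E$, which gives closure under $M^2$.

Since $(d-2)m\le\nu$ and $(d-1)m=\nu+k$, the flags are those stated. Theorem 1 identifies them with the hierarchies.

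**Step 4: Complete cross-layer dependence.** Fix $W$ and an orthonormal basis $b_1,\dots,b_k$ of it. By (9), the first $d-1$ layers can be taken to be the consecutive blocks of $(q,\,b_1\cdot v,\dots,b_k\cdot v)$. The last layer is $(y,c)$, where $y$ lists the coordinates of the $v$-block of $\omega$ along $W^\perp$.

The conditional mean of $q_i'$ depends on each $q_j$ with $j<i$. The conditional mean of $b_l\cdot v'$ depends on each $q_j$, through a nontrivial combination of sines with distinct frequencies. This proves A5 among the first $d-1$ layers.

In the last layer, use the coordinates $c$ and $y_l+\tau c$, for a constant $\tau$. Let $u$ be a coordinate of an earlier layer. At $c=0$, varying $u$ alone translates $w$ in a fixed nonzero direction. Since $\mu=c/2+\sum_{j<n}\sin(nz_j)$, there is a state with $c=0$ at which $\partial\mu/\partial u\ne0$.

At that state, the conditional mean of $c'$ has nonzero derivative in $u$. So does the conditional mean of $y_l'+\tau c'$, once $\tau$ is large. One $\tau$ works for the finitely many pairs $(u,l)$. The conditional means are smooth and the stationary density is positive, so A5 follows. ∎

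### A.5 Proof of Theorem 3

(a) Apply Proposition 1 with $k=1$, $N=m$, $R=\frac12I$, and the quadratic forms defining $\mathcal V$. The admissible lines $W$ are exactly the points of $\mathcal V$. The map from $W$ to its flag is an algebraic embedding of $\mathbb{RP}^{m-1}$, so $\mathcal H\cong\mathcal V$.

Any real projective algebraic set can be defined by forms of one common degree. The Veronese embedding of that degree turns these into linear equations, and its image is cut out by quadrics. Squaring the linear equations gives a description by quadratic forms alone.

(b) We reduce from PARTITION, the NP-complete problem of deciding whether given integers $a_1,\dots,a_{m-1}$ satisfy $\sum_i\pm a_i=0$ for some choice of signs. In the variables $v_0,\dots,v_{m-1}$, take the forms

$$2v_0v_i,\qquad v_i^2-v_1^2\qquad(1\le i\le m-1),\qquad \Big(\sum_{i\ge1}a_iv_i\Big)^2 .$$

Their projective zeros are $[1:0:\dots:0]$ and the points $[0:\pm1:\dots:\pm1]$ that solve the instance. The first point supplies a known hierarchy. It is unique exactly when the instance has no solution. ∎

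### A.6 Proof of Theorem 4

The upper bound follows from Theorem 1. For the lower bound, let $m\ge9$ and $\kappa=\lfloor(m-5)/4\rfloor$.

**Step 1: Encoding complex subspaces.** In Proposition 1, take $k=2\kappa$. Then $N=m+2\kappa-1\ge6\kappa+4$, so we can write

$$\mathbb R^N=\mathbb C^{3\kappa+2}\oplus\mathbb R^{N-6\kappa-4}.$$

Let $R^\top$ act as multiplication by $\mathrm i/2$ on the first summand and by $1/2$ on the second. As quadratic forms, take the squares of the coordinates of the second summand, together with the real parts of four general complex quadratic forms on the first.

An admissible $W$ lies in the first summand and is a complex subspace of complex dimension $\kappa$. If the real part of a complex quadratic form vanishes on $W$, then so does its imaginary part, as one sees by replacing $v$ with $e^{\mathrm i\pi/4}v$. So $|\mathcal H|$ equals the number $N_\kappa$ of complex $\kappa$-dimensional subspaces of $\mathbb C^{3\kappa+2}$ on which the four forms vanish.

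**Step 2: An integral for the count.** We use Theorems 2.1 and 4.3 of [15], restated as Theorems 3.1 and 3.3 of [16]. Consider $e$ general quadrics in $\mathbb{CP}^D$, and suppose that

$$\kappa(D-\kappa+1)=e\binom{\kappa+1}2,\qquad D\ge2(\kappa-1)+e .$$

Then the projective $(\kappa-1)$-planes on their intersection form a finite reduced scheme. Their number is the coefficient of $x_1^Dx_2^{D-1}\cdots x_\kappa^{D-\kappa+1}$ in

$$\Delta(x)\prod_{i\le j}(x_i+x_j)^e,\qquad \Delta(x)=\prod_{i<j}(x_i-x_j).$$

Both hypotheses hold for $e=4$ and $D=3\kappa+1$.

The displayed polynomial is antisymmetric. The coefficient is therefore $1/\kappa!$ times its inner product with $\Delta(x)(x_1\cdots x_\kappa)^{2\kappa+2}$ on the unit torus. On the torus, $(x_i+x_j)^2=x_ix_j|x_i+x_j|^2$. Hence

$$N_\kappa=\frac{16^\kappa}{\kappa!}\,\mathbb E\,G,\qquad G=\prod_{i<j}|x_i+x_j|^4\,|x_i-x_j|^2 ,$$

where the $x_j=e^{\mathrm i\theta_j}$ are independent and uniform on the circle.

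**Step 3: A lower bound for the integral.** Let $\mathbb E_*$ denote expectation when the $\theta_j$ are independent with density $1+\cos\theta$ relative to the uniform law. This density is at most $2$, so Jensen's inequality gives

$$\mathbb E\,G\ge2^{-\kappa}\,\mathbb E_*G\ge2^{-\kappa}\exp(\mathbb E_*\log G).$$

Under $\mathbb E_*$, each difference $\theta_i-\theta_j$ has density $1+\frac12\cos\theta$. The Fourier series of $\log|1\pm e^{\mathrm i\theta}|$ has constant term $0$ and first term $\pm\cos\theta$. Therefore

$$\mathbb E_*\log|x_i\pm x_j|=\pm\tfrac14 .$$

Each pair contributes $4\cdot\frac14-2\cdot\frac14=\frac12$ to $\mathbb E_*\log G$. We conclude that

$$N_\kappa\ge\frac{8^\kappa}{\kappa!}\,e^{\kappa(\kappa-1)/4}=\exp\!\big(m^2/64-O(m\log m)\big).$$

Proposition 1 supplies stationarity and A5. ∎

## Appendix B. Limitations

**Scope of the assumptions.** The characterization and the upper bounds concern single-lag processes satisfying A0 and A1. We require a $C^\infty$ density, whereas [1] requires $C^3$. Condition A0 is not a consequence of A2, and it excludes bounded scores and latents that ignore their own past. Theorem 1 therefore does not cover every model treated in [1]. The examples, lower bounds and hardness result apply to the full model class of [1].

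**Joint growth in depth and width.** Theorem 2 is exact for $m=1$, and Theorem 4 has the correct order in the exponent for fixed $d$. We have not determined the constant in that exponent, or the order of $\log H(d,m)$ when $d$ and $m$ grow together.
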